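\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{SING Escapes Narrow Local Minima for Good}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SING normalizes the gradient separately in each of the $D$ layers of a network. Its authors proved that a learning rate $\eta\ge 2r/\sqrt D$ takes the iterate out of a ball of radius $r$ around a local minimum in one step. We show that the next step can undo this escape, forever, and we give sharp conditions under which the escape is permanent. We consider separated wells of radius $r$ on a slope of a smooth, possibly non-convex background. If the wells have radius of curvature at most $R$, then for almost every constant learning rate above $2R/\sqrt D$, almost every trajectory leaves them for good. On a curved background this threshold carries an explicit factor that tends to one with the curvature. The threshold is optimal, and it equals the one-step threshold for round wells. If the learning rate fluctuates at random by an arbitrarily small amount, the threshold $2r/\sqrt D$ gives permanent escape from wells of any shape and depth, from every initial point, with an explicit bound on the expected time.
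\end{abstract}

\section{Introduction}

Large learning rates are widely believed to help training by carrying the iterates past narrow local minima. For gradient descent, the length of a step depends on the steepness of the loss, and so do the known guarantees \cite{kleinberg,mohtashami}. Normalized methods take steps of a prescribed length, so one may hope for guarantees that depend only on the geometry of a minimum.

Courtois, Scieur, Morel, Arias and Eboli \cite{sing} introduced SING with this aim. Their main theorem \cite[Theorem 3.1]{sing} concerns a ball of radius $r$ in the basin of a local minimum: if $x_t$ lies in the ball and $\eta\ge 2r/\sqrt D$, then $x_{t+1}$ does not. The theorem says nothing about $x_{t+2}$. A well that throws the iterate uphill may receive it back one step later, since the two steps have the same length. The authors suggest that leaving the ball amounts roughly to leaving the minimum when the Hessian is well conditioned, but they do not prove it.

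\textbf{Contributions.} We strengthen the conclusion from one step to all later times. This requires an assumption on the loss outside the ball, since the iterates should keep returning to, say, the minimum of a convex function. We assume that the narrow minima lie in wells on a slope of a smooth background.

For the unmodified algorithm, we prove that almost every trajectory visits the wells only finitely many times (Theorem~\ref{th:main}). The threshold is $2R/\sqrt D$, up to a factor that equals one on an affine background, where $R$ bounds the radius of curvature of the wells. A strongly convex well with condition number $\kappa$ has $R\le\kappa r$ whatever its depth, which makes the suggestion of \cite{sing} precise. The threshold is optimal, and on an affine background we compute the exact critical learning rate of each well (Theorem~\ref{th:sharp}). It follows that no threshold depending only on $r$ and $D$ can work with a constant learning rate.

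We then show that a small random fluctuation of the learning rate removes this obstruction (Theorem~\ref{th:jitter}). The original threshold $2r/\sqrt D$ gives permanent escape from every initial point, with no condition on the shape or depth of the wells.

Section~\ref{sec:alg} describes the algorithm and the landscapes. Section~\ref{sec:theo} states the results, and Section~\ref{sec:rel} compares them with earlier work. All proofs are in Appendix~\ref{sec:proofs}.

\section{Algorithm}\label{sec:alg}

We minimize a loss $F$ on $\R^p$. The coordinates are split into $D$ parameter tensors, which we call layers. We write $v^k$ for the $k$-th layer of a vector $v$, and $\nabla_kF$ for that of $\nabla F$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm. Set
\[
\nu(g)^k=\frac{g^k}{\|g^k\|}\quad(\text{with }0/0=0),\qquad N(g)=\ip{g}{\nu(g)}=\sum_{k=1}^D\|g^k\|.
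\]
The iterates of SING are
\begin{equation}\label{eq:it}
x_{t+1}=T(x_t),\qquad T(x)=x-\eta\,\nu(\nabla F(x)).
\end{equation}
In \cite{sing} the gradient is also centralized by an operator $\phi$ \cite{yong}, which is an orthogonal projection within each layer. The iterates then stay in $x_0+\operatorname{Im}\phi$, and $\phi(\nabla F)$ is the gradient of the restriction of $F$ to this affine space. So \eqref{eq:it} covers centralization, provided that hypotheses, dimensions and Lebesgue measure refer to that space.

A step has length at most $\ell=\eta\sqrt D$, with equality when no layer of the gradient vanishes. Such a step leaves every open ball of radius $r\le\ell/2$. This is the argument of \cite[Theorem 3.1]{sing}.

\begin{definition}[Landscape with wells]
The \emph{background} is a function $G\in C^2(\R^p)$ with $\|\nabla^2G\|\le L$. The \emph{wells} are finitely many nonempty open sets with disjoint closures, each contained in a ball of radius $r$. Their union is $U$. The loss $F$ equals $G$ outside $U$ and equals $Q$ on $U$, where $Q$ is $C^2$ near $\overline U$. In \eqref{eq:it}, $\nabla F$ means $\nabla Q$ on $U$ and $\nabla G$ elsewhere.
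\end{definition}

This covers smooth losses as well as losses with a kink at the rim of a well, such as $\min(G,Q)$. The constant $L$ does not involve the wells. Let $U_s$ be the set of points at distance at most $s$ from $U$, and let $h_-$ and $h_+$ be the minimum and maximum of $G$ on $U_{2\ell}$. We use three assumptions.
\begin{itemize}
\item[(A1)] \emph{Separation.} Distinct wells are at distance more than $\ell$.
\item[(A2)] \emph{Slope.} There is $m>0$ with $m\ge LD\eta$ such that $N(\nabla G)\ge m$ wherever $h_--LD\eta^2/2\le G\le h_+$.
\item[(A3)] \emph{Slope in each layer.} There is $\gamma>L\eta$ such that $\|\nabla_kG\|\ge\gamma$ on $U_\ell$ for all $k$.
\end{itemize}
Assumption (A2) says that the background has no nearly stationary point in the range of heights occupied by the wells. All three assumptions hold for a single well on an affine background whose gradient has no zero layer.

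\section{Theoretical Analysis}\label{sec:theo}

We say that a trajectory \emph{escapes for good} if $x_t\in U$ for only finitely many $t$. It is \emph{captured} if, from some time on, every second iterate lies in $U$.

\subsection{Escaping from narrow local minima for good}

With a constant learning rate, the relevant size of a well is its radius of curvature. It matters only at points where the well pushes against the slope.

\begin{definition}[Curved wells]\label{def:curved}
Let $R\ge r$ and $K\ge1$, and let every layer have dimension at least two. The wells are \emph{$(R,K)$-curved} if each $\nabla_kQ$ is nonzero almost everywhere in $U$, and if for every $x\in\overline U$ with $\ip{\nabla Q(x)}{\nabla G(x)}\le0$ there is $\mu=\mu(x)>0$ such that
\[
\|\nabla Q(x)\|\le\mu R,\qquad \|\nabla^2Q(x)\|\le K\mu,\qquad
\ip{v}{\nabla^2Q(x)v}\ge\mu\|v\|^2\ \text{ for all }v\perp\nabla(Q-G)(x).
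\]
\end{definition}

Convexity is required only along the contours of the depth $G-Q$. Across them the well may be concave, as it is near a smooth rim. Here are two families of examples.

\begin{restatable}{proposition}{propex}\label{prop:ex}
Consider one well. Assume (A3) and that every layer has dimension at least two.
\begin{itemize}
\item[(a)] Let $U$ lie in the closed ball of radius $r$ around a critical point $x^*$ of $Q$, and let $\mu I\preceq\nabla^2Q\preceq\kappa\mu I$ on this ball for some $\mu>0$. Then the well is $(\kappa r,\kappa)$-curved.
\item[(b)] Let $Q=G+\psi\circ q$, where $\psi$ and $q$ are $C^2$ and $\psi'\ge0$. Suppose that $\nabla^2q\succeq I$ and $\|\nabla q\|\le R_0$ on $\overline U$, with $R_0\ge r$ and $LR_0<\gamma$. Then the well is $(R,K)$-curved for some finite $K$ and $R=R_0\big(1-L^2R_0^2/(\gamma^2D)\big)^{-1/2}$.
\end{itemize}
\end{restatable}

The constants in (a) do not depend on $\mu$, so the well can be arbitrarily deep. In (b), a round well with any monotone profile corresponds to $q(x)=\|x-c\|^2/2$ and $R_0=r$.

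\begin{restatable}[Escaping for good]{theorem}{thmain}\label{th:main}
For every landscape with wells there is a Lebesgue-null set $\mathcal N$ of learning rates with the following property. Let $\eta\notin\mathcal N$, assume (A1) and (A3), and let the wells be $(R,K)$-curved. Suppose that
\begin{equation}\label{eq:thr}
\delta:=(K+\sqrt D)\frac{L\eta}{\gamma}\le\frac1{16}
\qquad\text{and}\qquad
\eta>\frac{2R}{\sqrt D}\,(2p)^{7\delta}.
\end{equation}
Then, for almost every $x_0$, the trajectory \eqref{eq:it} is not captured. If (A2) also holds, then for almost every $x_0$ it escapes for good.
\end{restatable}

On an affine background $\delta=0$, and the condition is exactly $\eta>2R/\sqrt D$. For round wells this is the threshold of \cite{sing}. On a general background, $\eta=cR/\sqrt D$ satisfies \eqref{eq:thr} for any fixed $c>2$ once $LR/\gamma$ is small enough in terms of $c$, $K$ and $\log p$.

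The proof has three parts. First, a step on the background followed by \emph{any} step with unit layers cannot increase $G$, and decreases it unless the second step reverses the first. Second, a captured trajectory therefore converges to a single two-cycle. Third, at the point of this cycle that lies in the well, some layer carries at most a fraction $1/\sqrt D$ of the gradient norm. Normalizing that layer amplifies sideways errors, which makes the cycle unstable. The cycle may pass through a point where $T$ is discontinuous, such as the local minimum itself, and this case needs its own argument.

\subsection{Sharpness of the threshold}

Let $G$ be affine, with $\nabla_kG\ne0$ for all $k$, and consider one $(R,K)$-curved well. Let $\mathcal T$ be the set of $x\in U$ with $\nu(\nabla Q(x))=-\nu(\nabla G)$. For $x\in\mathcal T$ put
\[
\sigma(x)=\max\left\{\frac{\ip{v}{\nabla^2Q(x)v}}{\sum_k\|\nabla_kQ(x)\|\,\|v^k\|^2}\ :\ v\neq0,\ v^k\perp\nabla_kG\text{ for all }k\right\},
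\]
and let $\eta_c=\sup_{x\in\mathcal T}2/\sigma(x)$, with $\eta_c=0$ if $\mathcal T$ is empty.

\begin{restatable}[Exact threshold]{theorem}{thsharp}\label{th:sharp}
Let $G$ be affine with $\nabla_kG\ne0$ for all $k$, and let every layer have dimension at least two.
\begin{itemize}
\item[(a)] Consider one $(R,K)$-curved well with $\nabla Q=\nabla G$ on $\partial U$. Then $\eta_c\le2R/\sqrt D$. Let $\eta>2r/\sqrt D$. If $\eta>\eta_c$ and $\eta\notin\mathcal N$, almost every trajectory escapes for good. If $\eta<\eta_c$, the trajectories from a nonempty open set are captured.
\item[(b)] For all $R\ge r>0$ and $0<\eta<2R/\sqrt D$, there is a $C^\infty$ loss with one well of radius at most $r$, which is $(R,K)$-curved for some $K$ and captures the trajectories from a nonempty open set.
\end{itemize}
\end{restatable}

Thus neither the constant $2$ nor the factor $1/\sqrt D$ in Theorem~\ref{th:main} can be improved. Taking $R$ large in (b) shows that the one-step escape can be undone forever, however large $\eta\sqrt D/r$ is.

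\subsection{Wells of arbitrary shape}

Capture exploits the equality of consecutive step lengths. We now break this equality slightly. Fix $\alpha\in(0,1/4]$ and consider
\begin{equation}\label{eq:jit}
x_{t+1}=x_t-\eta_tu_t,\qquad \eta_t\text{ uniform on }\{(1-\alpha)\eta,\ \eta\}.
\end{equation}
Outside $U$ we take $u_t=\nu(\nabla G(x_t))$. Inside $U$, the direction $u_t$ may be \emph{any} vector whose layers have norm one. It can be the SING direction of the loss, that of a mini-batch, or the choice of an adversary who does not know the future rates. Formally, there is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_t$-measurable, and $\eta_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Let
\[
\tau=\sup\{t'-t:\ x_t\in U,\ x_{t'}\in U\}
\]
be the time between the first and the last visit to the wells, with $\tau=0$ if there is no visit.

\begin{restatable}[Escaping from arbitrary wells]{theorem}{thjitter}\label{th:jitter}
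Assume (A1), (A2) and
\[
(1-\alpha)\eta\ge\frac{2r}{\sqrt D}.
\]
Assume also either (A3), in which case set $\omega=\alpha$, or $\alpha m\ge16LD\eta$, in which case set $\omega=2$. Then, for every $x_0$, the trajectory \eqref{eq:jit} escapes for good almost surely. With $\Delta=h_+-h_-$,
\[
\E[\tau]\le163\left(\frac{\Delta}{\alpha\eta m}\right)^2\exp\left(\frac{4\omega^2LD\Delta}{\alpha^2m^2}\right).
\]
\end{restatable}

Under (A3), every $\eta>2r/\sqrt D$ is covered by all small enough $\alpha$. The second case allows some layers of $\nabla G$ to vanish. The bound involves neither the depth nor the smoothness of the wells, and their number enters only through the range of heights they occupy. For one well on an affine background we can take $m=N(\nabla G)$, and $\Delta\le5\ell\|\nabla G\|$. This gives $\E[\tau]=O(D/\alpha^2)$, and $O(1/\alpha^2)$ if the layers of $\nabla G$ have equal norms. The next result shows that the threshold is optimal as $\alpha\to0$, and that the power of $\alpha$ is optimal.

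\begin{restatable}{proposition}{proplow}\label{prop:low}
Let $G$ be affine with $\nabla_kG\neq0$ for all $k$, and let $U$ be the open ball of radius $r$ around $x_0=0$. Take $u_t=-\nu(\nabla G)$ in $U$. If $\eta<2r/\sqrt D$, then $\tau=\infty$. If $(1-\alpha)\eta\ge2r/\sqrt D$, then $\E[\tau]\ge4r^2/(\alpha^2\eta^2D)-2$.
\end{restatable}

\subsection{Convergence}

The convergence bounds of \cite{sing} contain a residual term $\eta L_FD/2$, where $L_F$ is the smoothness constant of the whole loss. This constant grows without bound as a well deepens. Asymptotically, we can replace it by the smoothness of the background. Assumption (A2) is not needed.

\begin{restatable}{theorem}{thconv}\label{th:conv}
Assume (A1), (A3), \eqref{eq:thr} and $\eta\notin\mathcal N$. Let the wells be $(R,K)$-curved and let $G$ be bounded below. Then, for almost every $x_0$, the iterates \eqref{eq:it} satisfy
\[
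\liminf_{t\to\infty,\ x_t\notin U}N(\nabla F(x_t))\le\frac{\eta LD}{2}.
\]
\end{restatable}

\section{Related Work}\label{sec:rel}

Apart from \cite{sing}, the closest work is that of Mohtashami, Jaggi and Stich \cite{mohtashami}, from whom we take the model of a narrow well in a benign landscape. They prove that randomly initialized gradient descent escapes such a well and reaches the global minimum. They assume one-point strong convexity inside and outside the well, with constants $\mu^\dagger$ and $\mu_\star$, and a step size in $(2/\mu^\dagger,\mu_\star/L^2]$. They also need a clear zone around the well whose radius depends on the smoothness of the whole loss. Our results concern a different algorithm. They need no convexity of the background, the clear zone is one step long, and the thresholds come with matching lower bounds. Kleinberg, Li and Yuan \cite{kleinberg} obtain escape from the smoothing effect of gradient noise, and Kong and Tao \cite{kong} from the chaos that large steps create on multiscale losses.

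Two-cycles are a known feature of normalized methods. Arora, Li and Panigrahi \cite{arora} prove that normalized gradient descent converges to one on quadratics, and that a perturbed version reduces sharpness along a manifold of minimizers. Josz \cite{josz} obtains a bias toward flat minima with diminishing steps. Gonon, Mu\c{s}at and Boumal \cite{gonon} exhibit two-cycles for Muon on a quadratic, and Islamov et al.\ \cite{islamov} study the edge of stability in non-Euclidean norms. The cycles studied here have one point in a well and the other on the surrounding slope.

The passage from local instability to almost-everywhere avoidance follows the scheme of Lee et al.\ \cite{lee}. The idea of discarding a null set of step sizes, so that preimages of null sets are null, is taken from Mu\c{s}at and Boumal \cite{musat}. Avoidance theorems of this kind apply to trajectories that converge to a fixed point near which the map is $C^1$. Here convergence has to be proved, and the map may be discontinuous at the limit. The factor $(2p)^{7\delta}$ comes from a non-symmetric perturbation of a symmetric matrix, where Kahan \cite{kahan} showed that a logarithm of the dimension can appear. Random learning rates have been proposed before, for instance by Musso \cite{musso}.

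\section{Conclusion}

The escape guaranteed by \cite{sing} need not last. With a constant learning rate, it becomes permanent at a threshold set by the radius of curvature of the well, with the same gain of $\sqrt D$ from layer-wise normalization. With a slightly random learning rate, the radius of the well alone sets the threshold.

\paragraph{Limitations.} Like the theory in \cite{sing}, our results do not cover the combination of SING with momentum or AdamW. We assume exact gradients outside the wells, and we have not tested the landscape model on neural networks. Theorem~\ref{th:main} gives no bound on the escape time. Our lower bounds use affine backgrounds, so we do not claim that the corrections for $L>0$ are optimal.

\appendix

\section{Theorems \& Proofs}\label{sec:proofs}

We write $e(y)=\nu(\nabla G(y))$, and $\partial X$ for the Jacobian of a map $X$. A trajectory is \emph{regular} if its direction has unit layers at every visit to $U$ and no two consecutive iterates lie in $U$. For a regular trajectory, let $y_0,y_1,\dots$ be the successive iterates outside $U$. The \emph{move} from $y_i$ to $y_{i+1}$ is either a \emph{free step}, which is a single step, or a \emph{bounce}, which is two steps through a point of $U$. A bounce starts and ends in $U_\ell$. A regular trajectory is captured if and only if it makes finitely many free steps.

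\subsection{Descent lemmas}

By smoothness of $G$, for all $y$ and $a>0$,
\begin{equation}\label{eq:free}
G(y-ae(y))\le G(y)-aN(\nabla G(y))+LDa^2/2.
\end{equation}

\begin{lemma}[Two-step descent]\label{lem:two}
Assume (A3). Let $y\in U_\ell$, $e=e(y)$ and $a,b\in(0,\eta]$, and let $u$ have unit layers. Then
\[
G(y-ae-bu)\le G(y)-(a-b)N(\nabla G(y))+\frac{LD}2(a-b)^2-\frac b2(\gamma-La)\|e+u\|^2.
\]
In particular, a bounce of \eqref{eq:it} satisfies $G(y_{i+1})\le G(y_i)-\frac{\gamma-L\eta}{2\eta}\|y_{i+1}-y_i\|^2$.
\end{lemma}

\begin{proof}
Since $e^k$ and $u^k$ are unit vectors,
\[
\ip{e^k}{ae^k+bu^k}=a-b+\tfrac b2\|e^k+u^k\|^2,\qquad
\|ae^k+bu^k\|^2=(a-b)^2+ab\|e^k+u^k\|^2.
\]
Insert these identities in $G(y-v)\le G(y)-\sum_k\|\nabla_kG(y)\|\ip{e^k}{v^k}+\frac L2\|v\|^2$ with $v=ae+bu$, and use $\|\nabla_kG(y)\|\ge\gamma$.
\end{proof}

\begin{lemma}\label{lem:band}
Assume (A2), and consider a regular trajectory with learning rates in $(0,\eta]$.
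\begin{itemize}
\item[(i)] If $G(y)\in[h_-,h_+]$ and $0<a\le\eta$, then $G(y)-G(y-ae(y))\ge aN(\nabla G(y))/2\ge am/2$.
\item[(ii)] Moves preserve each of the sets $\{G\le h_+\}$ and $\{G<h_-\}$.
\item[(iii)] Every $y_i$ that occurs between two visits to $U$ satisfies $G(y_i)\in[h_-,h_+]$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:free} and $m\ge LD\eta$, the inequality in (i) holds whenever $h_--LD\eta^2/2\le G(y)\le h_+$. A free step that starts below this range ends below $h_-$, again by \eqref{eq:free}. A bounce starts and ends in $U_\ell$, where $G\in[h_-,h_+]$. This proves (ii). The iterates just before and just after a visit lie in $U_\ell$, so (iii) follows from (ii).
\end{proof}

\subsection{Constant learning rate}

\thmain*

We need five more lemmas. The first defines $\mathcal N$ by adapting an argument of \cite{musat}.

\begin{lemma}\label{lem:luzin}
For all $\eta$ outside a null set $\mathcal N$, the preimage under $T$ of every null set is null.
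\end{lemma}

\begin{proof}
Partition $\R^p$ into finitely many Borel pieces, according to whether $x\in U$ and to which layers of $\nabla F(x)$ vanish. On each piece $T(x)=x-\eta X(x)$, where $X$ does not depend on $\eta$ and is $C^1$ on an open set containing the piece. Indeed, $X$ normalizes a fixed set of layers of $\nabla G$ or $\nabla Q$ and sets the others to zero.

For fixed $x$, the polynomial $\eta\mapsto\det(I-\eta\,\partial X(x))$ equals $1$ at $0$, so it has finitely many roots. By Fubini's theorem, for almost every $\eta$ the determinant is nonzero for almost every $x$. The set where it is nonzero is covered by countably many open sets on which $x\mapsto x-\eta X(x)$ is a diffeomorphism. The claim follows.
\end{proof}

In the next four lemmas we assume (A3), that the wells are $(R,K)$-curved, that $\delta\le1/16$, and that either $R\le\ell$ or $L=0$. Put $\epsilon=L\eta/\gamma$, so that $\delta=(K+\sqrt D)\epsilon$. A bounce is given by the map
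\[
\Phi(y)=S(y)-\eta\,u(y),\qquad S(y)=y-\eta e(y),\qquad u(y)=\nu(\nabla Q(S(y))).
\]
Let $P(y)$ be the orthogonal projection onto $V(y)=\{v: v^k\perp e(y)^k\text{ for all }k\}$. The maps $e$, $S$ and $P$ are $C^1$ near $U_\ell$. For $y\in U_\ell$, the Jacobian $\partial e(y)$ has range in $V(y)$ and norm at most $L/\gamma$. If $u(y)$ has unit layers, then $d=\Phi(y)-y=-\eta(e(y)+u(y))$ satisfies $\ip{e(y)^k}{d^k}=-\|d^k\|^2/(2\eta)$. Hence
\begin{equation}\label{eq:normal}
\|(I-P(y))d\|\le\|d\|^2/(2\eta).
\end{equation}

We call $\bar y\in U_\ell$ a \emph{turning point} if $\bar x=S(\bar y)\in\overline U$ and $\nabla_kQ(\bar x)=-\lambda_ke(\bar y)^k$ with $\lambda_k\ge0$ for all $k$. It is \emph{nondegenerate} if all $\lambda_k>0$. At a turning point we write $V=V(\bar y)$, $P=P(\bar y)$, $H=\nabla^2Q(\bar x)$ and $A=\partial S(\bar y)$. We let $\Lambda$ be the operator that multiplies layer $k$ by $\lambda_k$. Note that $\|A-I\|\le\epsilon$, and that $A$ and $\Lambda$ map $V$ into $V$. A nondegenerate turning point is a fixed point of $\Phi$, the map $\Phi$ is $C^1$ near it, and
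\begin{equation}\label{eq:jac}
\partial\Phi(\bar y)=BA,\qquad B=I-\eta\Lambda^{-1}PH.
\end{equation}

\begin{lemma}\label{lem:pos}
At every turning point there is $\mu>0$ such that $\sum_k\lambda_k^2\le\mu^2R^2$, $\|H\|\le K\mu$, and for all $v\in V$,
\[
\ip v{Hv}\ge(1-3K\epsilon)\mu\|v\|^2,\qquad \ip v{HAv}\ge(1-4K\epsilon)\mu\|v\|^2.
\]
\end{lemma}

\begin{proof}
We have $\|\nabla G(\bar x)-\nabla G(\bar y)\|\le L\ell=\epsilon\gamma\sqrt D\le\gamma$. Hence $\ip{e(\bar y)^k}{\nabla_kG(\bar x)}\ge0$ for every $k$, and so $\ip{\nabla Q(\bar x)}{\nabla G(\bar x)}\le0$. Take $\mu=\mu(\bar x)$ from Definition~\ref{def:curved}. This gives the first two bounds.

The vector $g=\nabla(Q-G)(\bar x)$ has norm at least $\|\nabla G(\bar x)\|\ge\gamma\sqrt D$. A unit vector $v\in V$ is orthogonal to $\nabla Q(\bar x)$ and to $\nabla G(\bar y)$, so $|\ip vg|\le L\ell\le\epsilon\|g\|$. Write $v=v'+sg/\|g\|$ with $v'\perp g$ and $|s|\le\epsilon$. Since $K\ge1$ and $\epsilon\le1/2$,
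\[
\ip v{Hv}\ge\mu(1-s^2)-2K\mu|s|-K\mu s^2\ge(1-3K\epsilon)\mu.
\]
The last claim follows from $\|H(A-I)\|\le K\mu\epsilon$.
\end{proof}

\begin{lemma}\label{lem:limit}
If a regular trajectory is captured, then $(y_i)$ converges to a turning point.
\end{lemma}

\begin{proof}
For large $i$ we have $y_i\in U_\ell$ and $y_{i+1}=\Phi(y_i)$. Put $d_i=y_{i+1}-y_i$. The set $U_\ell$ is compact, so Lemma~\ref{lem:two} gives $\sum_i\|d_i\|^2<\infty$. Let $\bar y$ be an accumulation point of $(y_i)$. Since $u(y_i)+e(y_i)=-d_i/\eta\to0$, it is a turning point. Below, $C$ denotes constants that do not depend on the indices.

Near $\bar y$, define the $C^1$ map
\[
w(y)=P(\bar y)P(y)\nabla Q(S(y))\in V.
\]
Then $w(\bar y)=0$. Also $\|w(y_i)\|\le C\|d_i\|$, because $P(y_i)u(y_i)=-P(y_i)d_i/\eta$ and $\nabla Q$ is bounded on $\overline U$. On layer $k$, $P(y)$ equals $I-e(y)^k(e(y)^k)^{\top}$. Differentiating gives
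\[
\partial w(\bar y)=PHA+\Lambda\,\partial e(\bar y).
\]
The second term has norm at most $\mu RL/\gamma\le\mu\epsilon\sqrt D$. By Lemma~\ref{lem:pos}, $\ip v{\partial w(\bar y)v}\ge(1-4\delta)\mu\|v\|^2$ for $v\in V$. So $\partial w(\bar y)$ is invertible on $V$. This has two consequences.

First, apply the implicit function theorem to the equation $w(y+P(y)v)=0$ in the unknown $v\in V$. For $y$ near $\bar y$ it gives a point $z(y)$ with
\[
w(z(y))=0,\qquad z(y)-y\in V(y),\qquad\|z(y)-y\|\le C\|w(y)\|.
\]
Second, the linear map $v\mapsto((I-P)v,\partial w(\bar y)v)$ is injective on $\R^p$. By continuity of $P(\cdot)$ and $\partial w$,
\[
\|z'-z\|\le C\|(I-P(y))(z'-z)\|
\]
whenever $y,z,z'$ are near $\bar y$ and $w(z)=w(z')=0$.

Suppose $y_i$ and $y_{i+1}$ are near $\bar y$, and put $z_i=z(y_i)$. Then
\[
(I-P(y_i))(z_{i+1}-z_i)=(I-P(y_i))d_i+(P(y_{i+1})-P(y_i))(z_{i+1}-y_{i+1}).
\]
With \eqref{eq:normal}, this gives $\|z_{i+1}-z_i\|\le C(\|d_i\|^2+\|d_i\|\|d_{i+1}\|)$. So there is a ball $\mathcal O$ around $\bar y$ such that, for large $i$ and as long as $y_i,\dots,y_j\in\mathcal O$,
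\[
\|y_j-y_i\|\le C\Big(\|d_i\|+\|d_j\|+\sum_{l\ge i}\|d_l\|^2\Big).
\]
The right-hand side tends to $0$ as $i\to\infty$, uniformly in $j\ge i$. Choose $i$ large with $y_i$ close to $\bar y$. Since $d_j\to0$, induction on $j$ shows that the sequence never leaves $\mathcal O$. The same bound then shows that it is Cauchy, so it converges to $\bar y$.
\end{proof}

\begin{lemma}\label{lem:spec}
Under \eqref{eq:thr}, $\partial\Phi(\bar y)$ has spectral radius greater than $1$ at every nondegenerate turning point.
\end{lemma}

\begin{proof}
Both $A$ and $B$ preserve $V$, so it suffices to consider their restrictions to $V$. Equip $V$ with the inner product $\ip{v}{Hv'}$, which is positive definite by Lemma~\ref{lem:pos}. Let $\|\cdot\|_H$ be the associated operator norm. The operator $B$ is self-adjoint for this inner product.

Some layer has $\lambda_k\le\mu R/\sqrt D$. This layer has dimension at least two, so it contains a nonzero $v\in V$. The largest eigenvalue of $\Lambda^{-1}PH$ on $V$ is at least $\ip v{Hv}/\ip v{\Lambda v}\ge(1-3\delta)\sqrt D/R$. We have $1-s\ge4^{-s}$ on $[0,1/2]$ and $p\ge2$, so $1-3\delta\ge(2p)^{-3\delta}$. By \eqref{eq:thr},
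\begin{equation}\label{eq:B}
\|B\|_H\ge(1-3\delta)\eta\sqrt D/R-1>2(2p)^{4\delta}-1\ge(2p)^{4\delta}.
\end{equation}
If $\delta=0$, then $A=I$ and we are done. Otherwise write $A=I+E$. By Lemma~\ref{lem:pos},
\[
\|E\|_H\le\epsilon\sqrt{K/(1-3\delta)}\le2\epsilon\sqrt K\le(K+1)\epsilon\le\delta.
\]
Choose an even integer $n\in[\frac1{4\delta},\frac1{4\delta}+2]$. Then $(1+\delta)^n\le\exp(3/8)<3/2$. We use H\"older's inequality for Schatten norms \cite[Chapter IV]{bhatia}: $|\tr(X_1\cdots X_n)|\le\prod_i\|X_i\|_{S_n}$ and $\|XY\|_{S_n}\le\|X\|_{S_n}\|Y\|_H$, with Schatten norms taken in the new inner product. Here $\|B\|_{S_n}^n=\tr B^n$. Expanding $(B+BE)^n$ gives
\[
|\tr(BA)^n-\tr B^n|\le\big((1+\delta)^n-1\big)\tr B^n\le\tfrac12\tr B^n.
\]
Let $\rho$ be the spectral radius of $BA$ on $V$. Then $p\rho^n\ge|\tr(BA)^n|\ge\frac12\|B\|_H^n$. Hence $\rho\ge(2p)^{-4\delta}\|B\|_H>1$ by \eqref{eq:B}.
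\end{proof}

For an open ball $\mathcal O$ on which $\Phi$ is defined, let $Z(\mathcal O)$ be the Borel set of points $y$ such that, for all $i\ge0$, $\Phi^i(y)\in\mathcal O$ and $u(\Phi^i(y))$ has unit layers.

\begin{lemma}\label{lem:null}
Let $\bar y$ be a turning point. Suppose that it is degenerate, or that $\partial\Phi(\bar y)$ has spectral radius greater than $1$. Then $Z(\mathcal O)$ is null for some open ball $\mathcal O$ centered at $\bar y$.
\end{lemma}

\begin{proof}
We will find a cone $\mathcal C$ containing a line, a norm $|\cdot|$ and a number $c>1$ such that, for $\mathcal O$ small and all $y,y'\in Z(\mathcal O)$,
\begin{equation}\label{eq:cone}
y'-y\in\mathcal C\quad\Longrightarrow\quad\Phi(y')-\Phi(y)\in\mathcal C\ \text{ and }\ |\Phi(y')-\Phi(y)|\ge c\,|y'-y|.
\end{equation}
The set $Z(\mathcal O)$ is bounded and mapped into itself by $\Phi$. Iterating \eqref{eq:cone} shows that it meets every parallel to that line at most once. It is then null by Fubini's theorem.

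\emph{Nondegenerate case.} This is the usual unstable cone. Let $M=\partial\Phi(\bar y)$. Split $\R^p=E_+\oplus E_-$ into the invariant subspaces for the eigenvalues of modulus greater than $1$ and at most $1$. There are numbers $1<a<b$ and norms with $|Mv|\ge b|v|$ on $E_+$ and $|Mv|\le a|v|$ on $E_-$. Put $|v|=\max(|v_+|,|v_-|)$ and $\mathcal C=\{v:|v_+|\ge|v_-|\}$. On a small ball, $\Phi-M$ is $\frac{b-a}2$-Lipschitz. This gives \eqref{eq:cone} with $c=\frac{a+b}2$.

\emph{Degenerate case.} Let $J=\{k:\lambda_k=0\}$. Let $V_J\ne\{0\}$ be the space of vectors of $V$ supported on the layers in $J$, and let $P_J$ be the orthogonal projection onto it. By Lemma~\ref{lem:pos}, $\|P_JHAv\|\ge\frac34\mu\|v\|$ on $V_J$. So there is $\theta\in(0,1)$ such that
\[
\|P_JHAv\|\ge\tfrac12\mu\|v\|\qquad\text{on }\ \mathcal C=\{v:\|v-P_Jv\|\le\theta\|v\|\}.
\]
Take distinct $y,y'\in Z(\mathcal O)$ with $v=y'-y\in\mathcal C$. Put $g=\nabla Q(S(y))$ and $u=\nu(g)$, and define $g'$ and $u'$ likewise. The following estimates are uniform in $y,y'$ as the radius of $\mathcal O$ tends to $0$.

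The map $\nabla Q\circ S$ is $C^1$, so $g'-g=HAv+o(\|v\|)$. The points $y,y',\Phi(y),\Phi(y')$ all lie in $\mathcal O$, so $u$ and $u'$ are $-e(\bar y)+o(1)$. In each layer we have the orthogonal decomposition
\[
g'^k-g^k=\frac{\|g'^k\|+\|g^k\|}2\,(u'^k-u^k)+\frac{\|g'^k\|-\|g^k\|}2\,(u'^k+u^k).
\]
Let $\widetilde P$ project each layer $k\in J$ orthogonally onto $(u'^k+u^k)^\perp$ and set the other layers to zero. Then $\widetilde P=P_J+o(1)$, so $\|\widetilde P(g'-g)\|\ge\frac14\mu\|v\|$ for $\mathcal O$ small. Let $\xi$ be the part of $u'-u$ in the layers of $J$. The decomposition gives
\[
\xi^k=\frac{2}{\|g'^k\|+\|g^k\|}\big(\widetilde P(g'-g)\big)^k,\qquad k\in J.
\]
For $k\in J$ the denominators are $o(1)$. Hence $\|v\|=o(\|\xi\|)$. Moreover $\widetilde P\xi=\xi$, so $\|\xi-P_J\xi\|=o(\|\xi\|)$. The map $S$ and the layers of $u(\cdot)$ outside $J$ are Lipschitz near $\bar y$. Therefore
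\[
\Phi(y')-\Phi(y)=-\eta\xi+O(\|v\|)=-\eta P_J\xi+o(\|\xi\|).
\]
For $\mathcal O$ small, this vector lies in $\mathcal C$ and has norm at least $2\|v\|$. This is \eqref{eq:cone}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:thr}, $\ell>2R\ge2r$, so the preceding lemmas apply. The points of $U$ where a layer of $\nabla Q$ vanishes form a null set. By Lemma~\ref{lem:luzin}, almost every trajectory avoids this set. Each of its steps from $U$ has length $\ell>2r$, so it leaves the current well and, by (A1), enters no other. Hence almost every trajectory is regular.

By Lemmas~\ref{lem:spec} and~\ref{lem:null}, every turning point lies in an open ball $\mathcal O$ with $Z(\mathcal O)$ null. Countably many such balls $\mathcal O_n$ cover all turning points. By Lemma~\ref{lem:limit}, a captured regular trajectory has an iterate in some $Z(\mathcal O_n)$. Its initial point thus lies in $\bigcup_{n,t}T^{-t}(Z(\mathcal O_n))$, which is null by Lemma~\ref{lem:luzin}. This proves the first claim.

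Now assume (A2), and let a regular trajectory visit $U$ infinitely often. By Lemma~\ref{lem:band}(iii), $G(y_i)\in[h_-,h_+]$ for all large $i$. From then on, each free step lowers $G$ by at least $\eta m/2$, and no bounce raises it by Lemma~\ref{lem:two}. So there are finitely many free steps, and the trajectory is captured. The second claim follows from the first.
\end{proof}

\thconv*

\begin{proof}
By the proof of Theorem~\ref{th:main}, almost every trajectory is regular and makes infinitely many free steps. Suppose that $\liminf_iN(\nabla G(y_i))>\eta LD/2$. By \eqref{eq:free}, every late free step lowers $G$ by at least a fixed positive amount. No bounce raises $G$, so $G(y_i)\to-\infty$, a contradiction. Finally, $\nabla F=\nabla G$ outside $U$.
\end{proof}

\subsection{Examples and sharpness}

\propex*

\begin{proof}
(a) On the ball we have $\|\nabla Q\|\le\kappa\mu r$, and the Hessian bounds hold by assumption. The Jacobian of $\nabla_kQ$ is surjective, so the zero set of $\nabla_kQ$ in $U$ is null.

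(b) Write $a=\psi'(q(x))$ and $s=LR_0/(\gamma\sqrt D)<1$. Let $x\in\overline U$ satisfy $\ip{\nabla Q}{\nabla G}\le0$. Since $a\nabla q=\nabla Q-\nabla G$,
\[
aR_0\ge\sqrt{\|\nabla Q\|^2+\gamma^2D}\ge\sqrt{1-s^2}\,\|\nabla Q\|+s\gamma\sqrt D,
\]
where the second inequality is Cauchy--Schwarz. So $\mu=a-L$ satisfies $\|\nabla Q\|\le\mu R$ and $\mu\ge\gamma\sqrt D/R_0-L>0$. If $v\perp\nabla(Q-G)$, then $v\perp\nabla q$, and
\begin{equation}\label{eq:tang}
\ip v{\nabla^2Q\,v}=\ip v{\nabla^2G\,v}+a\ip v{\nabla^2q\,v}\ge(a-L)\|v\|^2.
\end{equation}
A finite $K$ exists because $\nabla^2Q$ is bounded on $\overline U$ and $\mu$ is bounded away from zero.

Finally, suppose that $\nabla_kQ(x)=0$ at some $x\in U$. Then $aR_0\ge\gamma$, so $a>L$. Layer $k$ contains a nonzero $v\perp\nabla q(x)$. By \eqref{eq:tang}, the function $\ip v{\nabla Q}$ has a nonzero derivative at $x$. So the zero set of $\nabla_kQ$ lies locally in a $C^1$ hypersurface, and it is null.
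\end{proof}

\thsharp*

\begin{proof}
Here $L=\delta=0$ and $A=I$. The vector $e$, the space $V$ and the projection $P$ are constant, and (A1)--(A3) hold.

(a) Since $\nabla Q=\nabla G$ on $\partial U$, every turning point has $\bar x\in U$. So the nondegenerate turning points are the points $\bar y=\bar x+\eta e$ with $\bar x\in\mathcal T$. The eigenvalues of $\Lambda^{-1}PH$ on $V$ are positive by Lemma~\ref{lem:pos}, and the largest is $\sigma(\bar x)$. As in the proof of Lemma~\ref{lem:spec}, $\sigma(\bar x)\ge\sqrt D/R$. Hence $\eta_c\le2R/\sqrt D$.

Let $\eta>\eta_c$. By \eqref{eq:jac}, $\partial\Phi$ has the eigenvalue $1-\eta\sigma(\bar x)<-1$ at every nondegenerate turning point. This replaces Lemma~\ref{lem:spec}. Since $L=0$ and $\ell>2r$, the rest of the proof of Theorem~\ref{th:main} applies unchanged.

Let $\eta<\eta_c$, and choose $\bar x\in\mathcal T$ with $\eta\sigma(\bar x)<2$. As $\ell>2r$, the point $\bar y=\bar x+\eta e$ is outside $\overline U$. So for $y$ near $\bar y$ we have $T(y)\in U$ and $T^2(y)=\Phi(y)$. Use the norm $|v|^2=\ip v{\Lambda v}$. For its inner product, $P$ is an orthogonal projection, and $B$ is self-adjoint on $V$ with eigenvalues in $(-1,1)$. Put $d(y)=\Phi(y)-y$. If $y$ and $\Phi(y)$ are near $\bar y$, then \eqref{eq:normal} gives
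\[
d(\Phi(y))=\Phi(\Phi(y))-\Phi(y)=BP\,d(y)+o(|d(y)|).
\]
So there are a ball $\mathcal O$ around $\bar y$ and $c<1$ such that $|d(\Phi(y))|\le c|d(y)|$ whenever $y,\Phi(y)\in\mathcal O$. Up to and including its first exit from $\mathcal O$, the orbit of $y$ therefore travels a distance at most $|d(y)|/(1-c)$. Since $d$ is continuous and $d(\bar y)=0$, orbits that start close enough to $\bar y$ never exit. They are captured.

(b) Choose $r'\le r$ with $0<2r'<\ell$, and put
\[
\kappa=(R/r')^2,\qquad q(x)=\tfrac12\big(\|Px\|^2+\kappa\|x-Px\|^2\big),\qquad U=\{q<r'^2/2\}.
\]
Let $\psi\in C^\infty(\R)$ vanish on $[r'^2/2,\infty)$ and have positive derivative elsewhere. Take $F=Q=G+M\psi\circ q$ with $M>0$. The well lies in the ball of radius $r'$. On $\overline U$ we have $\nabla^2q\succeq I$ and $\|\nabla q\|^2\le2\kappa q\le R^2$. By Proposition~\ref{prop:ex}(b), the well is $(R,K)$-curved for some $K$.

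Choose $\theta\in(0,1)$ with $\eta<2\theta R/\sqrt D$, and let $\bar x=-\theta Re/(\kappa\sqrt D)$. Then $q(\bar x)=\theta^2r'^2/2$, so $\bar x\in U$. With $a=M\psi'(q(\bar x))$ we have
\[
\nabla_kQ(\bar x)=-\lambda_ke^k,\qquad\lambda_k=a\theta R/\sqrt D-\|\nabla_kG\|,\qquad\ip v{\nabla^2Q(\bar x)v}=a\|v\|^2\ \text{ on }V.
\]
For large $M$, $\bar x\in\mathcal T$ and $2/\sigma(\bar x)=2\min_k\lambda_k/a$. This tends to $2\theta R/\sqrt D>\eta$ as $M\to\infty$. So $\eta<\eta_c$ for large $M$, and (a) applies with $r'$ in place of $r$.
\end{proof}

\subsection{Fluctuating learning rate}

\thjitter*

\begin{proof}
A step from $U$ has length between $2r$ and $\ell$. The wells are open, so by (A1) the trajectory is regular. Let $t_i$ be the stopping time at which $y_i$ occurs. Call $i$ \emph{active} if $G(y_i)\in[h_-,h_+]$. Between two visits at times $t<t'$, at least $(t'-t)/2$ iterates lie outside $U$. They are all active by Lemma~\ref{lem:band}(iii). So $\tau$ is at most twice the number of active indices.

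Set
\[
\theta=\max\left\{\frac1\Delta,\ \frac{4\omega^2LD}{\alpha^2m^2}\right\},\qquad s=\theta\alpha\eta m,\qquad c=\frac{\omega^2LD\eta^2}2.
\]
Then $\theta c\le s^2/8$. Lemma~\ref{lem:band}(i), applied at a point of $U$, gives $\Delta\ge\eta m/2$. In both cases of the theorem we also have $4\omega^2LD\eta\le\alpha m$. These two facts give $s\le1$. Define $Y_i=f(G(y_i))$, where
\[
f(h)=\begin{cases}1&\text{if }h>h_+,\\ \exp(\theta(h_+-h))&\text{if }h_-\le h\le h_+,\\ \exp(\theta\Delta+s)&\text{if }h<h_-.\end{cases}
\]
We claim that
\begin{equation}\label{eq:sub}
\E[Y_{i+1}\mid\mathcal F_{t_i}]\ge Y_i+\frac{s^2}{11}\,\mathbf 1_{\{i\text{ active}\}}.
\end{equation}

If $G(y_i)>h_+$, then $Y_i=1\le Y_{i+1}$. If $G(y_i)<h_-$, then $Y_{i+1}=Y_i$ by Lemma~\ref{lem:band}(ii). Now let $i$ be active. Write $N=N(\nabla G(y_i))\ge m$, $a=\eta_{t_i}$ and $b=\eta_{t_i+1}$. Given $\mathcal F_{t_i}$, the rates $a$ and $b$ are independent and uniform on their two values. Since $a/2\ge3\eta/8\ge\alpha\eta$, a free step satisfies
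\begin{equation}\label{eq:gain}
G(y_{i+1})-G(y_i)\le-aN/2\le-\alpha\eta N.
\end{equation}
If $y_i\notin U_\ell$, the move is a free step. Then $Y_{i+1}\ge\exp(s)Y_i$, which implies \eqref{eq:sub}.

If $y_i\in U_\ell$, then $y_{i+1}\in U_{2\ell}$, so $G(y_{i+1})\in[h_-,h_+]$. Whatever the move,
\begin{equation}\label{eq:path}
G(y_{i+1})-G(y_i)\le-(a-b)N+c.
\end{equation}
For a free step, this follows from \eqref{eq:gain} and $a-b\le\alpha\eta$. For a bounce under (A3), it follows from Lemma~\ref{lem:two}. For a bounce with $\omega=2$, let $u$ be the direction used in the well. Then \eqref{eq:path} follows from smoothness, since $\ip{\nabla G(y_i)}{ae(y_i)+bu}\ge(a-b)N$ and $\|ae(y_i)+bu\|^2\le4\eta^2D$.

The difference $a-b$ equals $0$ with probability $1/2$, and each of $\pm\alpha\eta$ with probability $1/4$. Therefore
\[
\frac{\E[Y_{i+1}\mid\mathcal F_{t_i}]}{Y_i}\ge\exp(-\theta c)\,\frac{1+\cosh(\theta\alpha\eta N)}2\ge\Big(1-\frac{s^2}8\Big)\Big(1+\frac{s^2}4\Big)\ge1+\frac{s^2}{11}.
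\]
As $Y_i\ge1$, this completes the proof of \eqref{eq:sub}.

Take expectations in \eqref{eq:sub} and sum over $i$. Since $0\le Y_i\le\exp(\theta\Delta+1)$, the expected number of active indices is at most $11\exp(\theta\Delta+1)/s^2$. The stated bound follows from
\[
s\ge\frac{\alpha\eta m}\Delta,\qquad\theta\Delta\le1+\frac{4\omega^2LD\Delta}{\alpha^2m^2},\qquad22\exp(2)<163.
\]
In particular $\tau<\infty$ almost surely, so the trajectory escapes for good.
\end{proof}

\proplow*

\begin{proof}
The iterates have the form $x_t=s_t\,\nu(\nabla G)/\sqrt D$ with $s_0=0$. The number $s_t$ increases by $\eta_t\sqrt D$ when $|s_t|<r$, and decreases by $\eta_t\sqrt D$ otherwise. If $\eta\sqrt D<2r$, then $s_t>-r$ for all $t$, and $s_t$ returns to $(-r,r)$ after every exit. So $\tau=\infty$.

Now let $(1-\alpha)\eta\sqrt D\ge2r$, and let $n$ be the first index with $|s_{2n}|\ge r$. For $i<n$ we have $s_{2i+2}-s_{2i}=(\eta_{2i}-\eta_{2i+1})\sqrt D$. These are the increments of a bounded-step symmetric random walk, with variance $\alpha^2\eta^2D/2$. Wald's second identity gives $\E[n]\,\alpha^2\eta^2D/2=\E[s_{2n}^2]\ge r^2$. Since $\tau\ge2(n-1)$, the bound follows.
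\end{proof}

\end{document}
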